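# Scale function estimation without smoothness of the regression function: exact minimax risk under a known Cauchy or Student contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the scale function in heteroscedastic regression with an equispaced design, when the regression function is only known to be bounded. Suppose that the error law is known, and is normal with a fixed fraction $\epsilon>0$ of Cauchy outliers. We prove that the minimax squared error for a constant, bounded log-scale is asymptotic to $1/N$, where $N=\epsilon n/\log\log n$. For a log-scale function in a bounded periodic Sobolev class of order $\beta>1/2$, the minimax integrated squared error is asymptotic to Pinsker's bound for $N$ observations. We also obtain the exact constants for Student contaminations, and for regular moduli of continuity weaker than every Hölder modulus. They are approached by $M$-estimators with a bounded score, whose kernel versions are asymptotically normal.

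*Some key words:* Analytic continuation; Gross errors; Heteroscedasticity; Local $M$-estimators; Minimax risk; Pinsker constant.

## 1 Introduction

Suppose that we observe

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where the $U_i$ are independent copies of a variable $U$. The functions $g$ and $\sigma>0$ are unknown, and the target is $\sigma$.

A standard way of removing $g$ is to subtract neighbouring responses. Rice (1984) and Hall *et al.* (1990) did so for a constant scale, and Müller and Stadtmüller (1987) and Brown and Levine (2007) for a scale function. Ghement *et al.* (2008) and Boente *et al.* (2010) obtained robust versions by applying a bounded score to the differences, and Boente *et al.* (2012) added data-driven bandwidths.

The model in the last paper asks only that $g$ be continuous, and it multiplies outliers by $\sigma(x_i)$ like any other error. One of its two test cases is a normal law contaminated by Cauchy outliers. Its rate of convergence, however, is derived for Lipschitz $g$. This raises a question: with such errors, how well can $\sigma$ be estimated if $g$ is no better than continuous?

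Existing results suggest that little can be done. For normal errors, Wang *et al.* (2008) found the minimax squared error to be of order $\max\{n^{-4\alpha},n^{-2\beta/(2\beta+1)}\}$, where $\alpha$ and $\beta$ are the Hölder exponents of $g$ and $\sigma^2$. Recent work on random designs, by Aronow and Lopatto (2026) and Dobriban *et al.* (2026), also requires Hölder smoothness. If $g$ is merely bounded, we face the problem of Neyman and Scott (1948) with one observation per mean. For normal errors and constant variance, Kotekal (2024) showed that the minimax squared error is then of order $(\log\log n/\log n)^2$. Butucea and Matias (2005) obtained logarithmic rates in a convolution model that allows Cauchy noise, restricting the Fourier transform of the signal density instead of its support.

We show that outliers change the answer. Let $U$ have a known law, standard normal with probability $1-\epsilon$ and centred Cauchy with probability $\epsilon>0$. Let $g$ range over all functions with $|g|\le M$. Then, for the scale classes of Section 4, the minimax risk is asymptotically that of a Gaussian regression problem with unit noise variance and

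$$N=\frac{\epsilon\,n}{\log\log n}$$

observations. This includes the constant, which depends neither on $M$ nor on the Cauchy scale.

The formula is a case of a more general one. Suppose that the error law has tail index $\nu$, and a density analytic in a strip of half-width $s$, in the precise sense of conditions **C1** to **C3** below. Then

$$N=n\nu^2\,\mathbb P\Big(|U|>\frac{2s}{\pi}\log\log n\Big).$$

To first order, this is the Fisher information about $\log\sigma$ carried by the errors beyond the displayed threshold. A bounded regression function can hide the information below the threshold, and no more. To our knowledge, neither this rate nor the constant has been obtained before.

Several tools are borrowed. Scores insensitive to a nuisance parameter to high order appear in Waterman and Lindsay (1996). They also appear in Mackey *et al.* (2018), who found the normal law to be exceptional in a partly linear model. Randomizing $g$ in the lower bound follows Wang *et al.* (2008). The passage from an information bound to an exact risk uses Pinsker (1980) and Gill and Levit (1995). The iterated logarithm comes from the classical instability of analytic continuation along a strip; see Trefethen (2020).

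Section 2 constructs the score and the estimators. Section 3 gives the limit law of the kernel versions, and Section 4 the minimax risk. Section 5 discusses limitations. The Appendix contains all proofs.

## 2 The estimators

Write $\theta=\log\sigma$. The density $f$ of $U$ is known and does not depend on $n$. Its characteristic function is $\varphi$. We assume the following, for some $s,\nu>0$.

**C1.** $f$ is even and positive, and extends analytically to $|\operatorname{Im}z|<s$. For each $v<s$, $|f(x+iy)|\le C_v(1+|x|)^{-\nu-1}$ whenever $|y|\le v$.

**C2.** As $y\to\infty$, $y^{\nu+1}f(y)\to c_0>0$ and $yf'(y)/f(y)\to-\nu-1$.

**C3.** $\varphi$ is positive, and infinitely differentiable on $(0,\infty)$. As $t\to\infty$, $t^{-1}\log\varphi(t)\to-s$ and each $\varphi^{(j)}/\varphi$ grows at most polynomially.

**Remark 2.1.** These conditions hold for a normal law with Student contamination,

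$$f(y)=(1-\epsilon)\frac{e^{-y^2/2}}{\sqrt{2\pi}}+\epsilon\,\frac{c_\nu s^\nu}{(s^2+y^2)^{(\nu+1)/2}},\qquad c_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}, \tag{2}$$

with $0<\epsilon\le1$. Conditions **C1** and **C2** are immediate. For **C3**, the Student characteristic function is proportional to $(st)^{\nu/2}K_{\nu/2}(st)$ for $t>0$. The Bessel functions satisfy $K_a'=-(K_{a-1}+K_{a+1})/2$ and $K_a(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$, which gives the condition. The symmetric contamination of Boente *et al.* (2012) has $\nu=1$ and $s=4$.

We suppose that $|\theta|\le B$ for a known $B>0$, and that $g$ belongs to

$$\mathcal G=\{g:\ |g|\le M,\ \ |g(x)-g(x')|\le\omega(|x-x'|)\text{ for }x\ne x'\},$$

where $M>0$ and the given modulus $\omega$ is weaker than every Hölder modulus.

**C4.** $\omega:(0,1]\to(0,\infty)$ is nondecreasing, $\omega(t)/t$ is nonincreasing near $0$, and $\log\omega(t)/\log t\to0$ as $t\to0$.

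Taking $\omega\equiv2M$ gives all functions bounded by $M$. Restricting these to be continuous changes nothing, since only the values $g(x_i)$ enter (1). Put

$$\omega_n=\omega(1/n),\qquad k_n=\frac{\log n}{\log(e+1/\omega_n)},\qquad N_n=n\nu^2\,\mathbb P\Big(|U|>\frac{2s}{\pi}\log k_n\Big). \tag{3}$$

Then $k_n\to\infty$ and $k_n\le\log n$.

*The score.* The function $\tau_w(z)=\tanh\{\pi z/(4w)\}$ maps the strip $|\operatorname{Im}z|<w$ conformally onto the unit disc. Fix a tuning constant $w>s$. For a positive integer $k$, define $u$ and the score $\chi$ by

$$u(z)=\tau_w(z)^{2k},\qquad \mathcal F(1-\chi)=\mathcal F(1-u)/\varphi, \tag{4}$$

where $\mathcal F$ is the Fourier transform on the real line.

**Proposition 2.1.** *Assume **C1** to **C3**. Let $T=(2w/\pi)\log k$, $p=\mathbb P(|U|>T)$ and $\Delta(y)=\big||y|-T\big|$. Then (4) defines an even, twice continuously differentiable function $\chi$ with the following properties.*

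*(a) $\mathbb E\chi(U+d)=u(d)$ for every real $d$.*

*(b) For a constant $C$ not depending on $k$,*

$$|\chi(y)-\mathbb I\{|y|>T\}|\le C(1+\Delta(y))^{-\nu},\qquad |\chi'(y)|+|\chi''(y)|\le C(1+\Delta(y))^{-\nu-1}.$$

*(c) Let $X=rU+d$. As $k\to\infty$, uniformly for $(r,d)$ in compact subsets of $(0,\infty)\times\mathbb R$,*

$$\operatorname{Var}\chi(X)=p\{r^\nu+o(1)\},\qquad \mathbb E\,X\chi'(X)=\nu p\{r^\nu+o(1)\}.$$

Thus $\chi$ behaves like a count of the observations beyond $T$, but a bounded shift changes its mean by only $e^{-ck}$. The estimators use $k=\lceil k_n\log^2k_n\rceil$, so that

$$n\nu^2p\sim(s/w)^\nu N_n. \tag{5}$$

*Centring.* If $\omega_n>(\log n)^{-20}$, put $J=\emptyset$ and $X_i=Y_i$. For large $n$, this is the case for the class of all bounded functions. Otherwise, let $J$ consist of the multiples of $\ell=\lceil\log n\rceil$ in $\{1,\dots,n\}$, and put $X_i=Y_i-\widehat g(x_i)$. Here $\widehat g(x)$ is the median of the $L=2\lceil\omega_n^{-1/4}\rceil+1$ responses with indices in $J$ whose design points are nearest to $x$.

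*The $M$-estimator.* Take weights $W_i\ge0$ with sum one, and a finite-dimensional space $V$ of functions. Let $V_B$ be the set of $t\in V$ with $|t(x_i)|\le B+1$ whenever $W_i>0$. Define

$$\widetilde\theta\in\operatorname*{argmin}_{t\in V_B}\Big\{-\sum_{i\notin J}W_i\int_0^{t(x_i)}\chi(X_ie^{-a})\,da\Big\}. \tag{6}$$

If $V$ consists of the constants and the minimum is interior, then $\widetilde\sigma=e^{\widetilde\theta}$ solves $\sum_{i\notin J}W_i\chi(X_i/\widetilde\sigma)=0$. This is the local $M$-scale equation of Boente *et al.* (2010), with the new score applied to the $X_i$ instead of successive differences.

## 3 Asymptotic behaviour of the local $M$-estimators

Fix $x\in(0,1)$. Take $W_i$ proportional to $K((x-x_i)/h_n)$ in (6), and put $\widehat\sigma(x)=\exp\widetilde\theta(x)$. We use the following conditions.

**N1.** $K$ is a continuous, even density supported on $[-1,1]$. Also, $h_n\to0$ and $nh_n\ge n^\eta$ for some $\eta>0$.

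**N2.** One of the following holds.

(i) $V$ consists of the constants, $\theta$ is continuously differentiable, and $N_nh_n^3=O(1)$.

(ii) $V$ consists of the polynomials of degree at most one, $\theta$ is twice continuously differentiable, and $N_nh_n^5\to\gamma^2$ with $0\le\gamma<\infty$.

**Theorem 3.1.** *Assume **C1** to **C4**, **N1**, **N2** and $|\theta|\le B$. For every sequence of regression functions in $\mathcal G$,*

$$(N_nh_n)^{1/2}\log\frac{\widehat\sigma(x)}{\sigma(x)}\xrightarrow{\mathcal D}\mathrm N\Big(b,\ (w/s)^\nu\int K^2\Big),$$

*where $b=0$ in case (i) and $b=\tfrac12\gamma\,\theta''(x)\int y^2K(y)\,dy$ in case (ii).*

The regression function does not appear in the limit. When $\theta''(x)\ne0$, bias and variance are balanced by a bandwidth of order $N_n^{-1/5}$.

## 4 Exact minimax risk

Following Boente *et al.* (2012), we measure error in logarithmic scale:

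$$\mathrm{ISEL}(\widehat\sigma)=\int_0^1\log^2\{\widehat\sigma(x)/\sigma(x)\}\,dx.$$

Let $e_1=1$, $e_{2j}(x)=\sqrt2\cos2\pi jx$ and $e_{2j+1}(x)=\sqrt2\sin2\pi jx$. With $a_j=(2\pi\lfloor j/2\rfloor)^\beta$ and $A>0$, put

$$\Theta=\Big\{\theta=\sum_j\theta_je_j:\ \sum_ja_j^2\theta_j^2\le A,\ \ |\theta|\le B\Big\}.$$

For integer $\beta$, the first restriction says that $\theta$ is periodic and $\int(\theta^{(\beta)})^2\le A$. Pinsker's constant is

$$C^*=\{A(2\beta+1)\}^{1/(2\beta+1)}\Big\{\frac{\beta}{\pi(\beta+1)}\Big\}^{2\beta/(2\beta+1)}.$$

Let $\kappa$ solve $\sum_ja_j(1-\kappa a_j)_+=\kappa AN_n$. Put $\lambda_j=(1-\kappa a_j)_+$, and let $m$ be the number of positive $\lambda_j$. The standard Riemann sum calculation (Tsybakov, 2009, Chapter 3) gives

$$m\asymp\kappa^{-1/\beta}\asymp N_n^{1/(2\beta+1)},\qquad N_n^{-1}\sum_j\lambda_j\sim C^*N_n^{-2\beta/(2\beta+1)}. \tag{7}$$

Compute $\widetilde\theta=\sum_{j\le m}\widetilde\theta_je_j$ from (6), with $W_i=1/n$ and $V=\operatorname{span}(e_1,\dots,e_m)$. Define $\widehat\sigma_P=\exp\sum_j\lambda_j\widetilde\theta_je_j$.

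**Theorem 4.1.** *Assume **C1** to **C4**. The infima below are over all estimators.*

*(a) For constant scales,*

$$\inf_{\widehat\sigma}\ \sup_{g\in\mathcal G,\ |\log\sigma|\le B}\mathbb E\log^2(\widehat\sigma/\sigma)\sim N_n^{-1}.$$

*(b) For every $\beta>1/2$,*

$$\inf_{\widehat\sigma}\ \sup_{g\in\mathcal G,\ \log\sigma\in\Theta}\mathbb E\,\mathrm{ISEL}(\widehat\sigma)\sim C^*N_n^{-2\beta/(2\beta+1)}.$$

*These values are attained within a factor $(w/s)^\nu+o(1)$: in (a) by (6) with equal weights and constant functions, and in (b) by $\widehat\sigma_P$.*

**Remark 4.1.** For the contaminated laws (2),

$$N_n\sim2\nu c_\nu\,\epsilon n\Big(\frac{\pi}{2\log k_n}\Big)^\nu,$$

which is $\epsilon n/\log k_n$ for Cauchy outliers. We have $\log k_n\sim\log\log n$ both for constant $\omega$ and for $\omega(t)=\{\log(e/t)\}^{-a}$, $a>0$. So a logarithmic modulus of continuity gives no first-order gain over boundedness. For $\omega(t)=\exp\{-(\log(1/t))^a\}$ with $0<a<1$, we have $\log k_n\sim(1-a)\log\log n$, and only the constant changes.

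The lower bounds come from the next result, which describes how the regression function hides information. For a function $F$, write $F_t(y)=e^{-t}F(e^{-t}y)$.

**Proposition 4.1.** *Assume **C1** to **C4**, and fix $\eta,\gamma>0$. For large $n$ there are probability measures $\pi_t$, $|t|\le n^{-\gamma}$, affine in $t$ and supported on a common finite subset of $[0,\min(1,M,\omega_n)]$, such that the densities $q_t=f_t*\pi_t$ satisfy*

$$\sup_{|t|\le n^{-\gamma}}\int\frac{(\partial_tq_t)^2}{q_t}\le(1+\eta)\frac{N_n}{n}.$$

## 5 Concluding Remarks

With bounded means and normal errors, even a constant scale can be estimated only at a logarithmic rate. Under a known Cauchy contamination of any fixed positive size, the usual rates return with $n$ replaced by $\epsilon n/\log\log n$.

The results have clear limits. They use the fact that outliers are multiplied by $\sigma$, and they require the error law to be known. They are not uniform over a gross-error neighbourhood, nor as $\epsilon\to0$. Since $\log\log n$ grows very slowly, the constants should not be read as approximations for moderate samples. We have not treated an unknown contamination or a data-driven bandwidth.

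## A Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $k$, $g$ or $\sigma$. Let $\mathcal A$ be the class of measurable functions satisfying $|F(y)|\le C_F(1+|y|)^{-\nu-1}$. It is closed under convolution and contains the Schwartz functions.

Put $\dot f=\partial_tf_t|_{t=0}=-(yf)'$. Conditions **C1** and **C2** give $f(y)\asymp(1+|y|)^{-\nu-1}$ and $|f'|+|\dot f|\le Cf$. They also give $\dot f/f\to\nu$ at infinity and $\mathbb P(|U|>T)\sim2c_0T^{-\nu}/\nu$.

For $z=x+iy$ and $D=\cosh\frac{\pi x}{2w}+\cos\frac{\pi y}{2w}$, we have $|1-\tau_w(z)^2|=2/D$ and $1-|\tau_w(z)|^2=(2/D)\cos\frac{\pi y}{2w}$. Hence

$$\begin{aligned}|1-\tau_w(z)^2|&\le4e^{-\pi|x|/(2w)}&&\text{if }|y|\le w,\\ 1-|\tau_w(z)|^2&\ge c\,e^{-\pi|x|/(2w)}&&\text{if }|y|\le v<w.\end{aligned} \tag{A.1}$$

For $F$ analytic and real on the real axis, write $F^{[v]}(x)=\operatorname{Re}F(x+iv)$. If $|F(x+iy)|\le C_F(1+|x|)^{-\nu-1}$ for $|y|\le v$, shifting the contour gives

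$$\mathcal FF^{[v]}(t)=\cosh(vt)\,\mathcal FF(t). \tag{A.2}$$

The first lemma is a weighted form of Wiener's local inversion argument.

**Lemma A.1.** *For $v>s$ there is $Q\in\mathcal A$ with $\mathcal FQ(t)=1/\{\varphi(t)\cosh vt\}$. For $v>0$ there is $R\in\mathcal A$ with $\mathcal FR(t)=\mathcal F\dot f(t)/\{\varphi(t)\cosh vt\}$. Both are real and even, $\int Q=1$ and $\int R=0$.*

**Proof.** Let $\zeta$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $Z^\lambda$ be the Schwartz function with transform $\zeta(t/\lambda)$, and put $F=Z^\lambda-Z^\lambda*f\in\mathcal A$. As $\lambda\to0$,

$$\|F\|_1\le\int\|Z^1-Z^1(\cdot-\lambda y)\|_1f(y)\,dy\to0.$$

Fix $\lambda$ with $\|F\|_1\le1/2$. In a $j$-fold convolution evaluated at $y$, some argument has modulus at least $|y|/j$. Therefore

$$|F^{*j}(y)|\le Cj^{\nu+2}2^{-j}(1+|y|)^{-\nu-1}.$$

It follows that $Z^{\lambda/2}+Z^{\lambda/2}*\sum_{j\ge1}F^{*j}$ belongs to $\mathcal A$. Its transform is $\zeta(2t/\lambda)/\varphi(t)$, because $\mathcal FF=1-\varphi$ on $[-\lambda,\lambda]$.

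Split each required transform using the factors $\zeta(2t/\lambda)$ and $1-\zeta(2t/\lambda)$. The first piece is a product of transforms of members of $\mathcal A$. The second is a Schwartz function, by **C3** and the identity $\mathcal F\dot f(t)=t\varphi'(t)$ for $t\ne0$. Both transforms are real and even, and their values at zero give the integrals. □

**Proof of Proposition 2.1.** Fix $s<v<w$. For $z=x+iy$, put $\rho=ke^{-\pi|x|/(2w)}=e^{-\pi(|x|-T)/(2w)}$. On any closed strip narrower than $|y|<w$, (A.1) gives

$$|u(z)|\le e^{-c\rho},\qquad|1-u(z)|\le4\rho,\qquad|u'(z)|\le C\rho e^{-c\rho}.$$

Together with Cauchy's estimate for $u''$, these bounds show that, on the line $y=v$,

$$|u(z)-\mathbb I\{|x|>T\}|+|u'(z)|+|u''(z)|\le Ce^{-c\Delta(x)}. \tag{A.3}$$

By (A.2) and Lemma A.1, the solution of (4) is $1-\chi=Q*(1-u^{[v]})$, that is, $\chi=Q*u^{[v]}$. Equation (4) also gives $f*\chi=u$, which is (a).

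Convolving (A.3) with $Q$ gives the derivative bounds in (b). The other bound follows because $Q*\mathbb I\{|\cdot|>T\}$ differs from $\mathbb I\{|y|>T\}$ at $y$ by at most $\int_{|x|\ge\Delta(y)}|Q|$.

For (c), the density $f_X$ of $X$ is at most $C(1+|y|)^{-\nu-1}$, and it is uniformly asymptotic to $c_0r^\nu|y|^{-\nu-1}$. For fixed $0<\alpha<1/2$, part (b) gives

$$\mathbb E[\chi(X)-\mathbb I\{|X|>T\}]^2\le C(\alpha T)^{-2\nu}+C\,\mathbb P(\Delta(X)\le\alpha T)\le o(p)+C\alpha p.$$

The left side is therefore $o(p)$, and so $\mathbb E\chi(X)^2=p\{r^\nu+o(1)\}$. The same splitting gives $\mathbb E|\chi(X)|=O(p)$. This proves the variance formula.

Now split $\int\chi'(y)\,yf_X(y)\,dy$ into three regions.

- The region $|y|\le T/2$ contributes at most $CT^{-\nu-1}\mathbb E[|X|\,\mathbb I\{|X|\le T\}]=o(p)$.
- The region $|y|>T/2$, $\Delta(y)>\sqrt T$ contributes $O(T^{-\nu}T^{-\nu/2})=o(p)$.
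- On the two intervals $|y\mp T|\le\sqrt T$, we have $yf_X(y)=\pm c_0r^\nu T^{-\nu}\{1+o(1)\}$. By (b), the integral of $\chi'$ over them is $\pm1+o(1)$, and that of $|\chi'|$ is bounded.

The total is $2c_0r^\nu T^{-\nu}+o(p)=\nu p\{r^\nu+o(1)\}$. □

Write $X_i=d_i+\sigma(x_i)U_i$. The $d_i$ are deterministic given $(Y_j)_{j\in J}$.

**Lemma A.2.** *For large $n$, with probability at least $1-n^{-3}$, all $i$ satisfy $|d_i|\le C$ and $u(d_i/\sigma(x_i))\le n^{-2}$.*

**Proof.** If $\omega_n>(\log n)^{-20}$, then $|d_i|\le M$ and $k\ge c\log n\log\log n$. Hence $u(d_i/\sigma(x_i))\le e^{-ck}\le n^{-2}$.

Otherwise, the design points used in $\widehat g(x)$ lie within $(L+1)\ell/n=n^{-1+o(1)}$ of $x$. By **C4**, the values of $g$ there differ from $g(x)$ by at most $(L+1)\ell\omega_n\le\omega_n^{1/2}$. Since $f$ is even and positive, each of these responses exceeds $g(x)+2\omega_n^{1/16}$ with probability at most $1/2-c\omega_n^{1/16}$. The same holds for falling below $g(x)-2\omega_n^{1/16}$. Hoeffding's inequality gives

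$$\mathbb P\big(\max_i|d_i|>2\omega_n^{1/16}\big)\le2n\exp(-c\,\omega_n^{-1/8})\le n^{-3}.$$

Outside this event, $u(d_i/\sigma(x_i))\le(C\omega_n^{1/16})^{2k}\le n^{-2}$, because $k\log(1/\omega_n)/\log n\to\infty$. □

In the upper bounds we condition on $(Y_j)_{j\in J}$, within the event of Lemma A.2. Its complement adds $O(n^{-3})$ to the risks, since the losses are bounded.

Identify functions with their values at the design points. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm with weights $W_i$. Let $\|\cdot\|_\infty$ be the maximum over points of positive weight, and $\Pi$ the orthogonal projection onto $V$.

**Lemma A.3.** *Let $m=\dim V$, and suppose that:*

*(i) $m^2\max_iW_i\le n^{-\eta}$ for some $\eta>0$;*

*(ii) uniformly in $\psi\in V$, $\|\psi\|_\infty^2\le Cm\|\psi\|^2$ and $\|\psi\mathbb I_J\|\le o(1)\|\psi\|$;*

*(iii) some $\theta^\circ\in V$ satisfies $\|\theta-\theta^\circ\|_\infty+\sqrt m\,\|\theta-\theta^\circ\|\to0$.*

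*Then there are independent centred variables $\xi_i$ with $|\xi_i|\le C/p$, equal to zero on $J$ and with variance $\{1+o(1)\}/(\nu^2p)$ at the other points of positive weight, such that*

$$\mathbb E\|\widetilde\theta-\Pi(\theta+\xi)\|^2=o\big(\mathbb E\|\Pi\xi\|^2+\|\theta-\theta^\circ\|^2\big)+O(n^{-2}).$$

*This is uniform in $g\in\mathcal G$, and over any class of functions $|\theta|\le B$ on which (iii) is uniform.*

**Proof.** Put $\chi_1(y)=y\chi'(y)$ and $\Psi(t)=(\nu p)^{-1}\Pi\{\mathbb I_{J^c}\,\chi(Xe^{-t})\}$. The criterion in (6), divided by $\nu p$, has gradient $-\Psi(t)$. Its Hessian $H(t)$ is given by

$$\langle H(t)\psi,\psi\rangle=(\nu p)^{-1}\sum_{i\notin J}W_i\psi(x_i)^2\chi_1(X_ie^{-t(x_i)}).$$

Proposition 2.1(b) implies $|\chi'(y)|+|\chi''(y)|\le CT^{\nu+1}(1+|y|)^{-\nu-1}$. Since $T=O(\log\log n)$, for large $n$ and $|a|\le1$ we obtain

$$|\chi_1|\le\nu p\log n,\qquad|\chi_1(ye^a)-\chi_1(y)|\le\nu p\,|a|^{\min(\nu,1)}\log n. \tag{A.4}$$

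If $\|\psi\|=1$, then $\sum_i\{W_i\psi(x_i)^2\}^2\le Cn^{-\eta}/m$. By Hoeffding's inequality, the quadratic form differs from its mean by more than $1/\log n$ with probability at most $2\exp(-cmn^\eta/\log^4n)$.

Apply this on $n^{-2}$-nets of $V_B$ and of the unit sphere, each with at most $(Cn^2)^m$ points. Extend it to all points by (A.4), and evaluate the mean by Proposition 2.1(c) and (ii). With probability at least $1-n^{-3}$,

$$\langle H(t)\psi,\psi\rangle=\sum_iW_i\psi(x_i)^2e^{\nu\{\theta(x_i)-t(x_i)\}}+o(1)\|\psi\|^2 \tag{A.5}$$

uniformly in $t\in V_B$ and $\psi\in V$.

For $i\notin J$, let $\xi_i$ be $\chi(X_ie^{-\theta^\circ(x_i)})/(\nu p)$ minus its mean. Its bound and variance follow from Proposition 2.1. Moreover,

$$\mathbb E\chi(X_ie^{-\theta^\circ(x_i)})=u\Big(\frac{d_i}{\sigma(x_i)}\Big)+\int_{\theta^\circ(x_i)}^{\theta(x_i)}\mathbb E\chi_1(X_ie^{-a})\,da.$$

The right side is $O(n^{-2})+\nu p\{1+o(1)\}(\theta-\theta^\circ)(x_i)$. By (ii) and duality, the operator $\Pi\mathbb I_J$ has norm $o(1)$. Consequently,

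$$\|\Psi(\theta^\circ)-\Pi(\theta-\theta^\circ+\xi)\|\le o(1)\|\theta-\theta^\circ\|+n^{-1}. \tag{A.6}$$

Hoeffding's inequality for each coordinate of $\Pi\xi$ gives $\|\Pi\xi\|^2\le m\max_iW_i\log^2n$, with probability at least $1-n^{-3}$. Work on the intersection of this event with that of (A.5). There $\sqrt m\,\|\Psi(\theta^\circ)\|\to0$.

By (A.5), $H(t)\ge c\,\mathrm{Id}$ on the convex set $V_B$, which contains $\theta^\circ$ for large $n$. Optimality gives $\langle\Psi(\widetilde\theta),\widetilde\theta-\theta^\circ\rangle\ge0$. Hence

$$c\|\widetilde\theta-\theta^\circ\|^2\le\langle\Psi(\theta^\circ),\widetilde\theta-\theta^\circ\rangle.$$

By (ii), $\|\widetilde\theta-\theta^\circ\|_\infty\to0$. So $\widetilde\theta$ is interior to $V_B$, and $\Psi(\widetilde\theta)=0$. On the segment from $\theta^\circ$ to $\widetilde\theta$, (A.5) gives $H=\mathrm{Id}+o(1)$. Thus $\widetilde\theta-\theta^\circ=\{\mathrm{Id}+o(1)\}\Psi(\theta^\circ)$, and (A.6) gives the required bound on this event. The complement contributes $O(p^{-2}n^{-3})=O(n^{-2})$. □

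**Proof of Theorem 3.1.** Here $m\le2$, $\max_iW_i=O(1/(nh_n))$ and $\sum_{i\in J}W_i\to0$. Each $\psi\in V$ is bounded by $C\|\psi\|$ on $[x-h_n,x+h_n]$. So Lemma A.3 applies, with $\theta^\circ$ the Taylor polynomial of $\theta$ at $x$. The approximation error is $O(h_n)$ in case (i) and $O(h_n^2)$ in case (ii). By (5) and **N2**,

$$\widetilde\theta(x)=\sum_il_i\{\theta(x_i)+\xi_i\}+o_p\{(N_nh_n)^{-1/2}\},$$

where the $l_i$ are the usual local constant or local linear weights.

These satisfy $\max_i|l_i|=O(1/(nh_n))$ and $\sum_{i\notin J}l_i^2\sim\int K^2/(nh_n)$. Their bias is $o(h_n)$ in case (i), and $\tfrac12h_n^2\theta''(x)\int y^2K+o(h_n^2)$ in case (ii). Since $|\xi_i|\le C/p$ and $nh_np\to\infty$, Lindeberg's theorem and (5) complete the proof. □

**Proof of Proposition 4.1.** In this proof, $w,k,T,p$ take new values. Fix $0<w_0<w<s$, and put

$$v=w/2,\qquad k=\lfloor k_n/\log^2k_n\rfloor,\qquad T=(2w_0/\pi)\log k,\qquad p=\mathbb P(|U|>T).$$

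Write $\|F\|_f^2=\int F^2/f$.

*Step 1: shifts up to $T$ reproduce the scale derivative, except in the tails.* By Lemma A.1 and (A.2), $\dot f=R*f^{[v]}$. Write $\dot f=D_{\rm in}+D_{\rm out}$, where

$$D_{\rm in}(y)=\int_{-T}^TR(x)f^{[v]}(y-x)\,dx.$$

We claim that

$$\|D_{\rm out}\|_f^2\le\{\nu^2+o(1)\}p. \tag{A.7}$$

Fix $0<\alpha<1/2$. For $|y|\le(1-\alpha)T$, we have $|D_{\rm out}(y)|\le C_\alpha T^{-2\nu-1}\le C_\alpha' T^{-\nu}f(y)$. This region contributes $O(p^2)$.

Everywhere, $|D_{\rm out}|\le|R|*|f^{[v]}|\le Cf$. So the region $\big||y|-T\big|<\alpha T$ contributes at most $C\alpha p$.

For the remaining region, consider the analytic functions $z\mapsto f(y+z)/f(y)$. They are locally bounded on the strip, uniformly in $y$, and tend to $1$ for real $z$ as $|y|\to\infty$. By Vitali's theorem they tend to $1$ throughout the strip. Also, $|f^{[v]}(y-x)|\le C_\alpha f(y)$ when $|x|\le T$ and $|y|\ge(1+\alpha)T$. Dominated convergence gives $D_{\rm in}(y)/f(y)\to\int R=0$, uniformly over such $y$.

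Thus $D_{\rm out}/f\to\nu$ on this region, which contributes at most $\{\nu^2+o(1)\}p$. Letting $\alpha\downarrow0$ proves (A.7).

*Step 2: small shifts reproduce all shifts up to $T$.* Put $r=\min\{1/2,\tau_w(\min(1,M,\omega_n))\}$. For $1\le j\le k$, let $\zeta_j=rj/k$ and $z_j=\tau_w^{-1}(\zeta_j)$. The $z_j$ lie in the interval required by the proposition. Consider the Blaschke product

$$\mathcal B(\zeta)=\prod_{j=1}^k\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$

For $|\zeta|<1$, one minus the squared modulus of its $j$th factor equals $(1-|\zeta|^2)(1-\zeta_j^2)/|1-\zeta_j\zeta|^2$, which is at least $(1-|\zeta|^2)/3$. Also, $|\mathcal B'(\zeta_j)|\ge(r/k)^{k-1}$. Therefore

$$|\mathcal B(\zeta)|\le e^{-k(1-|\zeta|^2)/6},\qquad\Big|\frac{\mathcal B(\zeta)}{\mathcal B'(\zeta_j)(\zeta-\zeta_j)}\Big|\le2(k/r)^{k-1}. \tag{A.8}$$

For fixed real $y$, let $F(\zeta)=(1-\zeta^2)f(y-\tau_w^{-1}(\zeta))$. On $|\operatorname{Im}z|\le w$ we have $|f(y-z)|\le Cf(y)(1+|\operatorname{Re}z|)^{\nu+1}$. So (A.1) gives $|F|\le Cf(y)$ on the disc. Apply the residue theorem to $\zeta'\mapsto F(\zeta')/\{\mathcal B(\zeta')(\zeta'-\zeta)\}$, on circles whose radii tend to one. This yields

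$$\Big|F(\zeta)-\sum_j\frac{\mathcal B(\zeta)F(\zeta_j)}{\mathcal B'(\zeta_j)(\zeta-\zeta_j)}\Big|\le Cf(y)\frac{|\mathcal B(\zeta)|}{1-|\zeta|}.$$

Take $\zeta=\tau_w(x+iv)$ with $|x|\le T$. By (A.1), $|1-\zeta^2|\ge1-|\zeta|^2\ge ck^{-w_0/w}$. Divide by $1-\zeta^2$, take real parts and use (A.8). We obtain real continuous functions $c_j(x)$, not depending on $y$, with $|c_j(x)|\le C(k/r)^k$ and

$$\Big|f^{[v]}(y-x)-\sum_jc_j(x)f(y-z_j)\Big|\le Ck^2\exp(-ck^{1-w_0/w})f(y)\le\frac{f(y)}k$$

for large $n$.

Let $\mu_1$ put mass $\int_{-T}^TR(x)c_j(x)\,dx$ at $z_j$. Then $|f*\mu_1-D_{\rm in}|\le Cf/k$. Since $\int f^{[v]}=1$ and $\int R=0$, integration gives $\mu_1(\mathbb R)=\int_{-T}^TR+O(1/k)=O(p)$.

Put $\mu=\mu_1-\mu_1(\mathbb R)\delta_0$, where $\delta_0$ is the unit mass at zero. Then $\mu(\mathbb R)=0$, and (A.7) gives

$$\|\dot f-f*\mu\|_f^2\le\{\nu^2+o(1)\}p. \tag{A.9}$$

The total variation of $\mu$ satisfies $\|\mu\|_{TV}\le C(k/r)^{k+1}=n^{o(1)}$, because

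$$k\log(k/r)\le\frac{k_n}{\log k_n}+\frac{C\log n}{\log^2k_n}=o(\log n).$$

*Step 3: probability measures.* Put $\rho=n^{-\gamma}\|\mu\|_{TV}\le n^{-\gamma+o(1)}$ and

$$\pi_t=(1-\rho)\delta_0+n^{-\gamma}|\mu|-t\mu.$$

For $|t|\le n^{-\gamma}$ this is a probability measure, with $q_t\ge(1-\rho)f_t$ and $\|\pi_t-\delta_0\|_{TV}\le3\rho$. We have $\partial_tq_t=(\dot f)_t*\pi_t-f_t*\mu$.

For $|d|\le1$, we have $|(\dot f)_t(y-d)|\le Cf_t(y)$ and $|f_t(y-d)-f_t(y-e^td)|\le C|t|f_t(y)$. Hence

$$|\partial_tq_t-(\dot f-f*\mu)_t|\le C\rho f_t.$$

By a change of scale and (A.9), the Fisher information is at most

$$(1-\rho)^{-1}\big(\|\dot f-f*\mu\|_f+C\rho\big)^2\le\{\nu^2+o(1)\}p\sim(s/w_0)^\nu N_n/n.$$

Choosing $w_0$ close enough to $s$ finishes the proof. □

**Proof of Theorem 4.1.** *Upper bounds.* For (a), apply Lemma A.3 with $m=1$ and $\theta^\circ=\theta$. By (5), the risk is at most $\{(w/s)^\nu+o(1)\}/N_n$.

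For (b), the functions $e_1,\dots,e_m$ are orthonormal for the discrete inner product. Condition (i) of Lemma A.3 holds because $\beta>1/2$, and $\|\psi\|_\infty^2\le2m\|\psi\|^2$ on $V$.

The large sieve inequality (Montgomery and Vaughan, 1973) states that $\sum|\psi(y_l)|^2\le(m+\delta^{-1})\int_0^1|\psi|^2$, for a trigonometric polynomial with $m$ consecutive frequencies and points $y_l$ that are $\delta$-separated modulo one. It gives $\|\psi\mathbb I_J\|^2\le(m/n+1/\ell)\|\psi\|^2$, so (ii) holds.

Let $\theta^\circ=\sum_{j\le m}\theta_je_j$. If $c_l$ are the complex Fourier coefficients of $\theta$, its discrete coefficients are $\bar c_l=\sum_{q\in\mathbb Z}c_{l+qn}$. The Cauchy–Schwarz inequality gives, uniformly on $\Theta$,

$$\sum_{-n/2<l\le n/2}|\bar c_l-c_l|^2\le Cn^{-2\beta},\qquad\|\theta-\theta^\circ\|_\infty\le Cm^{1/2-\beta}.$$

The first bound implies $\|\Pi\theta-\theta^\circ\|\le Cn^{-\beta}$ and $\|\theta-\theta^\circ\|\le Cm^{-\beta}$. Thus (iii) holds as well.

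By Lemma A.3, $\log\widehat\sigma_P$ differs from $\sum_j\lambda_j(\theta_j+\langle\xi,e_j\rangle)e_j$ by a function whose mean integrated square is $o(m/N_n)$. The risk of the latter expression is at most

$$\sum_j(1-\lambda_j)^2\theta_j^2+\frac{(w/s)^\nu+o(1)}{N_n}\sum_j\lambda_j^2.$$

The first sum is at most $\kappa^2A=N_n^{-1}\sum_j\lambda_j(1-\lambda_j)$. Now (7) gives the asserted bound for $\widehat\sigma_P$. As $w>s$ is arbitrary, both minimax upper bounds follow.

*Lower bounds.* Fix $0<\eta<1$. Given $\theta$ with $\sup|\theta|\le n^{-\gamma}$, draw the $g(x_i)$ independently from the measures $\pi_{\theta(x_i)}$ of Proposition 4.1. Interpolate linearly, keeping $g$ constant on $[0,x_1]$. Then $|g|\le M$ and, by **C4**,

$$|g(x)-g(x')|\le\omega_n\min(1,n|x-x'|)\le\omega(|x-x'|).$$

So $g\in\mathcal G$. Given $\theta$, the $Y_i$ are independent with densities $q_{\theta(x_i)}$. This family is continuously differentiable in its parameter, with bounded score for each $n$.

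We use the van Trees inequality (Gill and Levit, 1995). In a regular one-parameter model with information at most $I$, a smooth compactly supported prior with information $I_0$ has Bayes quadratic risk at least $(I+I_0)^{-1}$.

For (a), take $\gamma=1/4$ and rescale a fixed smooth prior of finite information to $[-n^{-1/4},n^{-1/4}]$. The Bayes risk is at least $\{(1+\eta)N_n+Cn^{1/2}\}^{-1}$. Since $N_n=n^{1-o(1)}$ and $\eta$ is arbitrary, (a) follows.

For (b), let $Z_2,\dots,Z_m$ be independent, with a common smooth compactly supported density of mean zero, variance one and information at most $1+\eta$. Such a density is obtained by smoothly truncating and rescaling the normal density. Put

$$\theta=\sum_{j=2}^mb_jZ_je_j,\qquad b_j^2=\frac{(1-\eta)\lambda_j}{N_n\kappa a_j}.$$

By (7), and because $\beta>1/2$, there is $\gamma>0$ such that, for large $n$,

$$\sup|\theta|\le CN_n^{-1/2}\sum_{j=2}^m(m/j)^{\beta/2}\le CN_n^{-1/2}m^{\max(1,\beta/2)}\log m\le n^{-\gamma}.$$

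The sum $\sum_ja_j^2\theta_j^2$ has mean $(1-\eta)A$ and independent terms bounded by $C/(N_n\kappa^2)\le C/m$. Hoeffding's inequality gives $\mathbb P(\theta\notin\Theta)\le e^{-cm}$. We may assume $|\log\widehat\sigma|\le B$, since truncation does not increase the risk on $\Theta$. The maximal risk is then at least the Bayes risk minus $Ce^{-cm}$.

With the other coefficients fixed, the information about $\theta_j$ is at most

$$\sum_ie_j(x_i)^2(1+\eta)N_n/n=(1+\eta)N_n.$$

By the inequalities of Bessel and van Trees, the Bayes risk is at least

$$\sum_{j=2}^m\frac1{(1+\eta)(N_n+b_j^{-2})}\ge\frac{1-\eta}{1+\eta}\,\frac1{N_n}\sum_{j=2}^m\lambda_j.$$

Apply (7) and let $\eta\downarrow0$. □

## References

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Boente, G., Ruiz, M. and Zamar, R. (2010). On a robust local estimator for the scale function in heteroscedastic nonparametric regression. *Statistics and Probability Letters*, **80**, 1185–1195.

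[3] Boente, G., Ruiz, M. and Zamar, R. (2012). Bandwidth choice for robust nonparametric scale function estimation. *Computational Statistics and Data Analysis*, **56**, 1594–1608.

[4] Brown, L. and Levine, M. (2007). Variance estimation in nonparametric regression via the difference sequence method. *The Annals of Statistics*, **35**, 2219–2232.

[5] Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

[6] Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[7] Ghement, I., Ruiz, M. and Zamar, R. (2008). Robust estimation of error scale in nonparametric regression models. *Journal of Statistical Planning and Inference*, **138**, 3200–3216.

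[8] Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

[9] Hall, P., Kay, J. and Titterington, D. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika*, **77**, 521–528.

[10] Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems*, **37**.

[11] Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

[12] Montgomery, H. and Vaughan, R. (1973). The large sieve. *Mathematika*, **20**, 119–134.

[13] Müller, H. and Stadtmüller, U. (1987). Estimation of heteroscedasticity in regression analysis. *The Annals of Statistics*, **15**, 610–625.

[14] Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1–32.

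[15] Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, 120–133.

[16] Rice, J. (1984). Bandwidth choice for nonparametric regression. *The Annals of Statistics*, **12**, 1215–1230.

[17] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, **60**, 901–915.

[18] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

[19] Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, **36**, 646–664.

[20] Waterman, R. and Lindsay, B. (1996). Projected score methods for approximating conditional scores. *Biometrika*, **83**, 1–13.
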